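\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{A Perceptron Proof of $O(\sqrt T)$ Regret\\ for Online Bandit Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Beygelzimer, Orabona and Zhang that an efficient bandit multiclass learner can have regret $\tilde O(\frac1\eta\sqrt T)$ against a whole family of losses between the hinge and the squared hinge, without knowing $\eta$ or the norm of the competitor. The proof is Novikoff's argument, applied to a Perceptron that samples its prediction by inverse gap weighting. It uses no second-order information and no regret bound from online optimization, and it involves no tuning. It also improves the regret from $O(X^2\|\bm U\|_F^2+\frac k\eta\sqrt{dT\ln T})$ to $\frac{2k}{\eta}\sqrt T$, and it covers the hinge loss itself. A separate short argument proves the inequalities that are specific to their algorithm, SOBA.
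\end{abstract}

\section{Introduction}

A bandit multiclass learner sees a vector $\bm x_t\in\R^d$ in each round, guesses which of $k$ labels it carries, and is told only whether the guess was right. Its regret after $T$ rounds is its expected number of mistakes minus the cumulative surrogate loss of a linear competitor $\bm U$. The Banditron of \citet{KST08} has regret $O(T^{2/3})$ for the hinge loss, and \citet{AR09} asked whether $\tilde O(\sqrt T)$ is possible in polynomial time. \citet{HK11} reached this rate for a logistic loss with a restricted smoothing parameter.

\citet[Theorem~2]{BOZ17} answered the question for a family of losses $\ell_\eta$ joining the hinge loss to its square. When $\|\bm x_t\|\le X$, the number $M_T$ of mistakes of their Second Order Banditron Algorithm (SOBA) satisfies
\begin{equation}\label{eq:target}
\E[M_T]\le L_\eta(\bm U)+O\Big(X^2\|\bm U\|_F^2+\frac k\eta\sqrt{dT\ln T}\Big)
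\end{equation}
for all competitors $\bm U$ and all admissible $\eta$ at once. Here $L_\eta$ is the cumulative loss, and admissibility is defined in Section~\ref{sec:loss}. Their proof reduces the problem to online least squares, computes the expected update, bounds a log-determinant, and balances an exploration rate.

Later solutions rely on improper logistic regression \citep{FKLMS18,AKZ22} or on log-concave sampling \citep{FK18}. The simplest ones we know, and the closest to ours, descend from the Gaptron of \citet{H20}. This first-order method randomizes according to its margin, and pays for its gradient terms with the gap between the surrogate and the 0-1 loss. Given a bound $D\ge\|\bm U\|_F$, its hinge loss regret is $O(k^2X^2D^2+kXD\sqrt T)$. \Citet{HFC21} simplified and extended the analysis, and \citet{STSY25} obtained a rate of $D\sqrt{kT}$ for smooth surrogates such as the base-2 logistic loss. Each of these three proofs combines a regret bound for online convex optimization, a surrogate gap inequality, and a choice of uniform exploration rate. The rate is tuned to $D$, whereas \eqref{eq:target} assumes no such knowledge.

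In this paper we obtain \eqref{eq:target} directly from the two inequalities in the Perceptron convergence proof \citep{N62}. We design a learner whose weight matrix satisfies
\[
\E\inn{\bm U}{\bm W_{T+1}}\ge \E[M_T]-L_0(\bm U)
\qquad\text{and}\qquad
\E\|\bm W_{T+1}\|_F^2\le 4kX^2T .
\]
Each takes a few lines, and Cauchy--Schwarz then gives a bound stronger than \eqref{eq:target} (Theorem~\ref{thm:main}). The learner samples by \emph{inverse gap weighting}. This rule is due to \citet{AL99}, and \citet{FR20} used it to reduce realizable contextual bandits to regression. The device of cancelling a score gap against an inverse probability comes from those works. To our knowledge, its use inside Novikoff's argument, on adversarial labels, is new.

Theorem~2 of \citet{BOZ17} is stated for SOBA, and it includes a data-dependent inequality involving the matrices of that algorithm. So that every part of it is covered, Subsection~\ref{sec:soba} proves this statement too. That subsection shortens the known second-order argument, and Theorem~\ref{thm:main} does not depend on it.

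\section{Definitions and Settings}

Let $k\ge2$ and $[k]=\{1,\dots,k\}$, and let $\bm e_1,\dots,\bm e_k$ be the standard basis of $\R^k$. Matrices in $\R^{k\times d}$ carry the entrywise inner product and the Frobenius norm. Thus $\inn{\bm U}{\bm q\bm x^\top}=\inn{\bm q}{\bm U\bm x}$ and $\|\bm q\bm x^\top\|_F=\|\bm q\|\|\bm x\|$. The rows of $\bm U$ are $\bm u_1,\dots,\bm u_k$.

Fix $X>0$ and any sequence of examples $(\bm x_t,y_t)\in\R^d\times[k]$ with $\|\bm x_t\|\le X$. In round $t$ the learner receives $\bm x_t$, draws $\tilde y_t$ from a distribution $\bm p_t$ on $[k]$, and learns whether $\tilde y_t=y_t$. We set
\[
M_T=\sum_{t=1}^T\one[\tilde y_t\ne y_t],
\qquad
\omega_t=\frac{\one[\tilde y_t=y_t]}{p_{t,y_t}} .
\]
Write $\E_{t-1}$ for expectation conditioned on everything that precedes the draw of $\tilde y_t$, including $(\bm x_t,y_t)$. The importance weight $\omega_t$ satisfies
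\begin{equation}\label{eq:weight}
\E_{t-1}[\omega_t]=1,\qquad \E_{t-1}[\omega_t^2]=1/p_{t,y_t}.
\end{equation}
If the examples depend on earlier predictions, our proofs remain valid with the loss of the fixed competitor replaced by its expectation.

\section{A Family of Loss Functions}\label{sec:loss}

For $\eta\in[0,1]$, the loss of \citet{OCG12} is
\[
\ell_\eta(b)=1-\frac{2}{2-\eta}\,b+\frac{\eta}{2-\eta}\,b^2
=(1-b)\Big(1-\frac{\eta}{2-\eta}\,b\Big)\qquad\text{for }b\le1,
\]
and $\ell_\eta(b)=0$ for $b>1$. The product form shows that it is nonnegative and nonincreasing. The function $\ell_0(b)=\max(1-b,0)$ is the hinge loss and $\ell_1$ is its square. The margin and the cumulative loss of a competitor are
\[
\mu_t(\bm U)=(\bm U\bm x_t)_{y_t}-\max_{i\ne y_t}(\bm U\bm x_t)_i,
\qquad
L_\eta(\bm U)=\sum_{t=1}^T\ell_\eta(\mu_t(\bm U)).
\]
The bound \eqref{eq:target} is stated for $0<\eta\le\min\big(1,\frac{2}{2X\max_i\|\bm u_i\|+1}\big)$. We call such an $\eta$ \emph{admissible} for $\bm U$. Equivalently, $0<\eta\le1$ and
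\begin{equation}\label{eq:adm}
2X\max_i\|\bm u_i\|\le\frac{2-\eta}{\eta}.
\end{equation}

A learner that competes with matrices of every norm needs to handle only the hinge loss. Indeed, $\ell_\eta(b)\ge1-\frac{2}{2-\eta}b$ for all $b$: for $b\le1$ drop the quadratic term, and for $b>1$ the right side is negative. Since also $\ell_\eta\ge0$,
\begin{equation}\label{eq:tangent}
L_0\Big(\frac{2}{2-\eta}\,\bm U\Big)\le L_\eta(\bm U).
\end{equation}

\section{Inverse Gap Banditron Algorithm}

\begin{algorithm}[h]
\caption{Inverse Gap Banditron}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\bm W_1=\bm 0\in\R^{k\times d}$
\FOR{$t=1,2,\dots$}
\STATE Observe $\bm x_t$ and pick $\hat y_t\in\argmax_i(\bm W_t\bm x_t)_i$
\STATE Compute the gaps $\Delta_{t,i}=(\bm W_t\bm x_t)_{\hat y_t}-(\bm W_t\bm x_t)_i$ for $i\in[k]$
\STATE Set $p_{t,i}=\dfrac{X^2}{kX^2+\Delta_{t,i}}$ for $i\ne\hat y_t$, and give the remaining probability to $\hat y_t$
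\STATE Predict $\tilde y_t\sim\bm p_t$
\STATE If the prediction is right, set $\bm W_{t+1}=\bm W_t+\dfrac{1}{p_{t,\tilde y_t}}(\bm e_{\tilde y_t}-\bm p_t)\bm x_t^\top$; otherwise set $\bm W_{t+1}=\bm W_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses $O(kd)$ operations per round. Each label other than $\hat y_t$ has probability at most $1/k$, so $p_{t,\hat y_t}\ge1/k$ and $\bm p_t$ is a distribution. For every $i\in[k]$,
\begin{equation}\label{eq:igw}
p_{t,i}\Delta_{t,i}\le X^2
\qquad\text{and}\qquad
\frac{X^2}{p_{t,i}}\le kX^2+\Delta_{t,i}.
\end{equation}
For $i\ne\hat y_t$ both follow from the definition of $p_{t,i}$. For $i=\hat y_t$ they follow from $\Delta_{t,i}=0$ and $p_{t,i}\ge1/k$. The update can be written as
\[
\bm W_{t+1}=\bm W_t+\omega_t\bm G_t,\qquad \bm G_t=(\bm e_{y_t}-\bm p_t)\bm x_t^\top .
\]

It may help to see where the usual $T^{2/3}$ disappears. The Banditron is also analyzed by Novikoff's method. With uniform exploration at rate $\gamma$, it pays $\gamma T$ for exploring and about $\sqrt{T/\gamma}$ for the variance of its updates. Here $\bm G_t$ is the Perceptron step averaged over the \emph{sampled} label. An exploration mistake therefore counts as progress like any other mistake, and needs no separate charge. The variance is large only when the true label has a large gap. In that case $\bm G_t$ points against $\bm W_t$, by enough to cancel the excess variance.

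\begin{theorem}\label{thm:main}
For every $T\ge1$, every $\bm U\in\R^{k\times d}$ and every $\eta\in[0,1]$, Algorithm~\ref{alg:main} satisfies
\[
\E[M_T]\le L_\eta(\bm U)+\frac{4}{2-\eta}\,X\|\bm U\|_F\sqrt{kT}.
\]
In particular, whenever $\eta$ is admissible for $\bm U$,
\[
\E[M_T]\le L_\eta(\bm U)+\frac{2k}{\eta}\sqrt T .
\]
\end{theorem}

The second bound implies \eqref{eq:target} for the same competitors and the same range of $\eta$. It removes the factor $\sqrt{d\ln T}$ and the term $X^2\|\bm U\|_F^2$. The first bound remains meaningful at $\eta=0$. The algorithm is given none of $T$, $\eta$ and $\|\bm U\|_F$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that mistakes increase the inner product with the competitor.

\begin{lemma}\label{lem:progress}
For every $\bm U$, we have $\E\inn{\bm U}{\bm W_{T+1}}\ge\E[M_T]-L_0(\bm U)$.
\end{lemma}
\begin{proof}
Let $h_t=\ell_0(\mu_t(\bm U))$, so that $h_t\ge0$ and $\mu_t(\bm U)\ge1-h_t$. Then
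\[
\inn{\bm U}{\bm G_t}
=\sum_{i\ne y_t}p_{t,i}\big((\bm U\bm x_t)_{y_t}-(\bm U\bm x_t)_i\big)
\ge(1-p_{t,y_t})(1-h_t)\ge(1-p_{t,y_t})-h_t .
\]
By \eqref{eq:weight}, the left side equals $\E_{t-1}\inn{\bm U}{\bm W_{t+1}-\bm W_t}$. On the right, $1-p_{t,y_t}$ is the conditional probability of a mistake. Take expectations and sum over $t$.
\end{proof}

Next we show that the weights grow slowly.

\begin{lemma}\label{lem:norm}
$\E\|\bm W_{T+1}\|_F^2\le4kX^2T$.
\end{lemma}
\begin{proof}
The first inequality in \eqref{eq:igw} gives
\[
\inn{\bm W_t}{\bm G_t}=\sum_{i=1}^kp_{t,i}(\Delta_{t,i}-\Delta_{t,y_t})\le kX^2-\Delta_{t,y_t}.
\]
Also $\|\bm G_t\|_F^2\le2X^2$, because $\|\bm e_{y_t}-\bm p_t\|^2\le1+\|\bm p_t\|^2\le2$. By \eqref{eq:weight} and the second inequality in \eqref{eq:igw},
\begin{align*}
\E_{t-1}\|\bm W_{t+1}\|_F^2-\|\bm W_t\|_F^2
&=2\inn{\bm W_t}{\bm G_t}+\frac{\|\bm G_t\|_F^2}{p_{t,y_t}}\\
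&\le2(kX^2-\Delta_{t,y_t})+2(kX^2+\Delta_{t,y_t})=4kX^2 .
\end{align*}
Take expectations and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas and Cauchy--Schwarz give, for every $\bm U$,
\[
\E[M_T]-L_0(\bm U)\le\|\bm U\|_F\sqrt{\E\|\bm W_{T+1}\|_F^2}\le2X\|\bm U\|_F\sqrt{kT}.
\]
Applying this to $\frac{2}{2-\eta}\bm U$ and using \eqref{eq:tangent} proves the first bound. The second follows because \eqref{eq:adm} gives $X\|\bm U\|_F\le\sqrt k\,X\max_i\|\bm u_i\|\le\sqrt k\,\frac{2-\eta}{2\eta}$.
\end{proof}

\subsection{Second Order Analysis}\label{sec:soba}

The regret guarantee is now proved. We turn to the statement about SOBA itself. In this subsection $\bm W_t$, $\hat y_t$ and $\bm p_t$ belong to SOBA, and $k\times d$ matrices are treated as vectors in $\R^{kd}$.

SOBA has parameters $a>0$ and $\gamma\in(0,1]$, and starts from $\bm A_0=a\bm I$ and $\bm\theta_0=\bm 0$. In round $t$ it sets $\bm W_t=\bm A_{t-1}^{-1}\bm\theta_{t-1}$, picks $\hat y_t\in\argmax_i(\bm W_t\bm x_t)_i$, and samples from $p_{t,i}=(1-\gamma)\one[i=\hat y_t]+\gamma/k$. Thus $\omega_t\le k/\gamma$. With $\bar y_t\in\argmax_{i\ne y_t}(\bm W_t\bm x_t)_i$, define
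\[
\bm v_t=(\bm e_{y_t}-\bm e_{\bar y_t})\bm x_t^\top,\quad
s_t=\inn{\bm W_t}{\bm v_t},\quad
\bm z_t=-\sqrt{\omega_t}\,\bm v_t,\quad
m_t=\frac{\omega_t(s_t^2-2s_t)}{1+\bm z_t^\top\bm A_{t-1}^{-1}\bm z_t}.
\]
SOBA sets $n_t=1$ if $\tilde y_t=y_t$ and $m_t+\sum_{j<t}n_jm_j\ge0$, and $n_t=0$ otherwise. Its update is
\[
\bm A_t=\bm A_{t-1}+n_t\bm z_t\bm z_t^\top,\qquad
\bm\theta_t=\bm\theta_{t-1}+n_t\omega_t\bm v_t .
\]
We abbreviate $r_t=\bm z_t^\top\bm A_t^{-1}\bm z_t\ge0$.

\begin{theorem}[\citealp{BOZ17}]\label{thm:soba}
For every $\bm U$ and every $\eta$ admissible for $\bm U$, SOBA satisfies
\[
\E[M_T]\le L_\eta(\bm U)+\frac{a\eta}{2-\eta}\|\bm U\|_F^2
+\frac{k}{\gamma\eta(2-\eta)}\sum_{t=1}^T\E[n_tr_t]+\gamma T .
\]
If $T\ge2$, $a=X^2$ and $\gamma=\min\big(1,k\sqrt{d\ln T/T}\big)$, then
\[
\E[M_T]\le L_\eta(\bm U)+X^2\|\bm U\|_F^2+\frac{3k}{\eta}\sqrt{dT\ln T}.
\]
\end{theorem}

The original statement has $r_t$ in place of $n_tr_t\le r_t$. Our proof tracks the maximum of a quadratic, in the manner of the second-order Perceptron \citep{CCG05}. Completing a square replaces the least squares regret lemma, and a pointwise inequality replaces the computation of the expected update. The comparison with $\ell_\eta$ and the determinant estimate follow \citet{BOZ17}.

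\begin{proof}
The test that defines $n_t$ keeps $\sum_{j\le t}n_jm_j\ge0$. When $n_t=1$, the identity $\det(\bm B\pm\bm z\bm z^\top)=(1\pm\bm z^\top\bm B^{-1}\bm z)\det\bm B$ gives
\begin{equation}\label{eq:det}
1-r_t=\frac{\det\bm A_{t-1}}{\det\bm A_t}=\frac1{1+\bm z_t^\top\bm A_{t-1}^{-1}\bm z_t}.
\end{equation}
Let $F_t(\bm V)=2\inn{\bm\theta_t}{\bm V}-\bm V^\top\bm A_t\bm V$. Completing the square,
\[
\max F_t=F_t(\bm V)+(\bm W_{t+1}-\bm V)^\top\bm A_t(\bm W_{t+1}-\bm V).
\]
If $n_t=0$, then $F_t=F_{t-1}$. If $n_t=1$, then $\bm A_t(\bm W_{t+1}-\bm W_t)=\omega_t(1-s_t)\bm v_t$. Taking $\bm V=\bm W_t$, which maximizes $F_{t-1}$, and using \eqref{eq:det}, we get
\[
\max F_t-\max F_{t-1}=\omega_t(2s_t-s_t^2)+\omega_t(1-s_t)^2r_t=\omega_tr_t-m_t .
\]
Sum over $t$, starting from $\max F_0=0$. With $b_t=\inn{\bm U}{\bm v_t}$, this yields
\begin{equation}\label{eq:quad}
\sum_{t=1}^Tn_t\omega_t(2\eta b_t-\eta^2b_t^2)-a\eta^2\|\bm U\|_F^2
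=F_T(\eta\bm U)\le\frac k\gamma\sum_{t=1}^Tn_tr_t .
\end{equation}

Put $h_t=\ell_\eta(\mu_t(\bm U))$. We have $\mu_t(\bm U)\le b_t\le\frac{2-\eta}{\eta}$, the latter by \eqref{eq:adm}. Hence
\[
1-\frac{2\eta b_t-\eta^2b_t^2}{\eta(2-\eta)}
=(1-b_t)\Big(1-\frac{\eta}{2-\eta}b_t\Big)\le\ell_\eta(b_t)\le h_t ,
\]
since the product equals $\ell_\eta(b_t)$ for $b_t\le1$ and is nonpositive otherwise. If $\tilde y_t=y_t\ne\hat y_t$, then $s_t\le0$, so $m_t\ge0$ and $n_t=1$. Therefore $\omega_t\one[\hat y_t\ne y_t]\le n_t\omega_t\le\omega_t$ in every round, and
\[
n_t\omega_t\,\frac{2\eta b_t-\eta^2b_t^2}{\eta(2-\eta)}
\ge n_t\omega_t(1-h_t)\ge\omega_t\big(\one[\hat y_t\ne y_t]-h_t\big).
\]
The right side has conditional expectation $\one[\hat y_t\ne y_t]-h_t$, which is at least $(1-p_{t,y_t})-\gamma-h_t$. Dividing \eqref{eq:quad} by $\eta(2-\eta)$ and taking expectations proves the first bound.

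For the second bound, \eqref{eq:det} and $r\le-\ln(1-r)$ give $\sum_tn_tr_t\le\ln\det(\bm A_T/a)$. With $a=X^2$, we have $\E\tr(\bm A_T/a)\le kd+2T$ by \eqref{eq:weight}. Jensen's inequality, applied to a uniformly random eigenvalue of $\bm A_T/a$, gives
\[
\sum_{t=1}^T\E[n_tr_t]\le kd\ln\Big(1+\frac{2T}{kd}\Big)\le2kd\ln T .
\]
If $\gamma<1$, substitute this into the first bound and use $\eta\le1$. If $\gamma=1$, then $M_T\le T\le k\sqrt{dT\ln T}$.
\end{proof}

\section{Discussion and Future Work}

A $\sqrt T$ regret under bandit feedback requires neither curvature of the loss nor a tuned exploration rate. With inverse gap sampling, the Perceptron proof handles the hinge loss, and a tangent line transfers the bound to the other losses. The same transfer applies beyond $\ell_\eta$. For instance, the base-2 multiclass logistic loss at margin $b$ is at least $\log_2(1+e^{-b})\ge\ell_0(b/(2\ln2))$. Algorithm~\ref{alg:main} therefore has regret at most $X\|\bm U\|_F\sqrt{kT}/\ln2$ for that loss. This is the multiclass rate of \citet{STSY25}, obtained without a bound on the competitor. Our argument leaves two questions unanswered.

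1. Does a comparable bound hold with high probability? \Citet{HFC21} prove such bounds under uniform exploration. Our importance weights grow with the gaps, and Lemma~\ref{lem:norm} controls only a second moment.

2. Can an equally short argument adapt to easy data? Lemma~\ref{lem:norm} charges every round, so the regret term in Theorem~\ref{thm:main} does not shrink when the competitor has small loss. Bounds of that kind were asked for by \citet{BOZ17}.

\begin{thebibliography}{99}

\bibitem[Abe and Long(1999)]{AL99}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

\bibitem[Abernethy and Rakhlin(2009)]{AR09}
J.~Abernethy and A.~Rakhlin. An efficient bandit algorithm for $\sqrt T$-regret in online multiclass prediction? In \emph{COLT}, 2009.

\bibitem[Agarwal et~al.(2022)]{AKZ22}
N.~Agarwal, S.~Kale, and J.~Zimmert. Efficient methods for online multiclass logistic regression. In \emph{ALT}, 2022. arXiv:2110.03020.

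\bibitem[Beygelzimer et~al.(2017)]{BOZ17}
A.~Beygelzimer, F.~Orabona, and C.~Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. In \emph{ICML}, 2017. arXiv:1702.07958.

\bibitem[Cesa-Bianchi et~al.(2005)]{CCG05}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order Perceptron algorithm. \emph{SIAM Journal on Computing}, 34(3):640--668, 2005.

\bibitem[Foster et~al.(2018)]{FKLMS18}
D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: The importance of being improper. In \emph{COLT}, 2018. arXiv:1803.09349.

\bibitem[Foster and Krishnamurthy(2018)]{FK18}
D.~J. Foster and A.~Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. In \emph{NeurIPS}, 2018. arXiv:1806.10745.

\bibitem[Foster and Rakhlin(2020)]{FR20}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020. arXiv:2002.04926.

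\bibitem[Hazan and Kale(2011)]{HK11}
E.~Hazan and S.~Kale. Newtron: An efficient bandit algorithm for online multiclass prediction. In \emph{NIPS}, 2011.

\bibitem[Kakade et~al.(2008)]{KST08}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari. Efficient bandit algorithms for online multiclass prediction. In \emph{ICML}, 2008.

\bibitem[Novikoff(1962)]{N62}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Orabona et~al.(2012)]{OCG12}
F.~Orabona, N.~Cesa-Bianchi, and C.~Gentile. Beyond logarithmic bounds in online learning. In \emph{AISTATS}, 2012.

\bibitem[Shibukawa et~al.(2025)]{STSY25}
Y.~Shibukawa, T.~Tsuchiya, S.~Sakaue, and K.~Yamanishi. Bandit and delayed feedback in online structured prediction. In \emph{NeurIPS}, 2025. arXiv:2502.18709.

\bibitem[van der Hoeven(2020)]{H20}
D.~van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In \emph{NeurIPS}, 2020. arXiv:2007.12618.

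\bibitem[van der Hoeven et~al.(2021)]{HFC21}
D.~van der Hoeven, F.~Fusco, and N.~Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. In \emph{NeurIPS}, 2021. arXiv:2106.03596.

\end{thebibliography}
\end{document}
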